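\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\var}{\operatorname{var}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\R}{{\mathcal R}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\Z}{{\mathcal Z}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\JEnt}{{\rm JEnt}}
\newcommand{\Std}{{\rm Std}}
\newcommand{\SEnt}{{\rm SEnt}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Minimum-entropy causal inference without stable inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum-entropy (ME) estimation leads to three conditional Granger causality measures for stationary Gaussian processes. Ning proved that they are ordered and vanish together, assuming that the diagonal blocks of the autoregressive models have stable inverses, and left the general case open. This work removes the assumption. Stable linear filters are shown to stay strictly above the entropy prescribed by Geweke's measure exactly when a diagonal block has a zero in the open unit disk, which settles a hypothesis of Ning. With these filters the ordering can fail by an arbitrarily large margin. Nonlinear time-invariant filters with finite memory always close the gap, although the data are Gaussian. The ordering then holds in the limit along every entropy-minimizing sequence of filters. Under rank conditions weaker than stable inversion, the measures converge to explicit values that do not depend on the sequence. For state-space models, a necessary and sufficient condition is also given for the separate ME measure to detect every connection.
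\end{abstract}

\section{Introduction}\label{sec:intro}

Directed interactions in multivariate time series, such as recordings of brain activity, are often quantified by the Granger causality measure (GCM) and the conditional GCM (cGCM) of Geweke \cite{Geweke1982,Geweke1984}. For Gaussian processes these equal twice the transfer entropy \cite{Schreiber,Barnett}. Ning and Rathi \cite{NingRathi} interpreted the GCM through minimum-entropy (ME) estimation, in which a causal filter of one series is subtracted from another to make the entropy rate of the residual as small as possible. Ning \cite{Ning} derived joint, standard and separate ME formulations of the cGCM and proved that
\begin{equation}\label{eq:ning}
\F^{\JEnt}_{y\to x|z}\ge \F^{\Std}_{y\to x|z}\ge \F^{\SEnt}_{y\to x|z}\ge0,
\end{equation}
and that all three vanish exactly when $y$ is absent from the autoregression of $x$ \cite[Propositions 1 and 2]{Ning}.

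Both results rest on a standing assumption that all diagonal blocks of the vector autoregressive (VAR) filters involved have stable inverses. This assumption fails on an open set of stable VAR models. Its removal is posed as an open problem in the Discussion of \cite{Ning}, with the hypothesis that no stable causal filter can then match the entropy of the unstable one. No later solution is known to the present author.

This work solves the ME problem and extends \eqref{eq:ning} without the assumption. The hypothesis turns out to be true for linear filters, apart from zeros on the unit circle, and false for nonlinear ones (Proposition \ref{prop:ME}). The infimum of the entropy need not be attained, so the conditional measures are studied along arbitrary minimizing sequences. The main result, Proposition \ref{prop:main}, proves the ordering for all such sequences and identifies the limits. It contains \eqref{eq:ning} as a special case.

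Several ideas are borrowed. The effect of non-minimum-phase filtering on the GCM is analyzed in \cite{Solo}. The contrast between the entropy gain of such a filter and the unit determinant of its finite sections is studied in \cite{Derpich}. Periodic compensators are known to overcome some limitations of linear time-invariant ones \cite{KPT}, and cutting a stationary sequence at rare events is the marker method of ergodic theory \cite{Keane}. The analysis of minimizing sequences adapts arguments on common information \cite{GK,Wit}, Sims's form of noncausality \cite{Sims}, and the convergence of the two-block Gibbs sampler \cite{LWK}.

Section \ref{sec:background} fixes the notation. Section \ref{sec:ME} contains the results, and Section \ref{sec:examples} gives examples. Sections \ref{sec:discussion} and \ref{sec:conclusions} discuss limitations and conclude. The Appendix computes the limits in the main result.

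\section{On VAR models, entropy rates and the GCM}\label{sec:background}

\subsection{Notations and background}

Throughout, $u_t=(x_t;y_t;z_t)$ is a zero-mean stationary Gaussian process with vector components, and $w=(x;y)$. Its autocovariances are absolutely summable and its power spectral density (PSD) is positive definite at all frequencies. The $\sigma$-field generated by $u_s$, $s\le t$, is denoted by $\U_t$, and $\X_t,\Y_t,\Z_t,\R_t$ are defined likewise from $x,y,z,r$. Put
\[
g(\Sigma)=\tfrac12\ln\det(2\pi e\Sigma),\qquad
\cL(q)=\frac1{2\pi}\int_{-\pi}^{\pi}\ln\det q(e^{i\theta})\,d\theta .
\]
For $q=\sum_j q_je^{ij\theta}$, let $T_m(q)=[q_{s-t}]_{s,t=1}^m$. If $q\ge0$ is continuous and $\cL(q)$ is finite, the Kolmogorov--Szeg\H{o} theorem \cite{WM} gives
\begin{equation}\label{eq:szego}
m^{-1}\ln\det T_m(q)\to\cL(q).
\end{equation}

The entropy rate of a stationary process $r$ is $h(r)=h(r_t|\R_{t-1})$. The GCM is taken in its transfer-entropy form
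\begin{equation}\label{eq:TE}
\F_{y\to x}=2I(x_t;\Y_{t-1}|\X_{t-1})=2\big(h(x)-h(x_t|\X_{t-1},\Y_{t-1})\big),
\end{equation}
which is Geweke's measure for Gaussian pairs and also applies to non-Gaussian ones.

Standard properties of mutual information are used freely \cite{Pinsker}. It obeys the chain rule, is lower semicontinuous under weak convergence, and is continuous along increasing $\sigma$-fields. Total variation (TV) distance is at most $\sqrt{D_{\rm KL}/2}$ (Pinsker's inequality). If two joint laws are within $\varepsilon$ in TV, then their conditional laws are within $2\varepsilon$ on average.

\subsection{Vector autoregressive representations}

A power series in the lag operator $L$ is called \emph{stable} if its coefficients are absolutely summable. By spectral factorization in the Wiener algebra \cite{GohbergKrein},
\[
G(L)u=\epsilon,\qquad \tilde G(L)(x;z)=\tilde\epsilon,\qquad \check G(L)(y;z)=\check\epsilon,
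\]
where each filter is stable, has a stable inverse and equals $I$ at $0$. The innovations have covariances $\Omega,\tilde\Omega,\check\Omega$. Subscripts denote blocks, so that $G_{wy}=(G_{xy};G_{yy})$, and $\Omega_{y|x}=\Omega_{yy}-\Omega_{yx}\Omega_{xx}^{-1}\Omega_{xy}$. Nothing is assumed about inverses of diagonal blocks.

\section{ME causal inference without stable inversion}\label{sec:ME}

\subsection{ME estimation with general causal filters}

The problem is formulated for estimating $x$ from $z$. Everything in this subsection applies equally to $y$ or $w$ given $z$, and to $x$ given $(y;z)$.

A \emph{causal filter} of $z$ is a process $f_t=\varphi(z_{t-1},z_{t-2},\ldots)$ with $\varphi$ measurable and $\E|f_t|^2<\infty$. The residual $r=x-f$ satisfies $r_t=\tilde\epsilon_{x,t}+\mu_t$, where $\mu_t$ is measurable with respect to $\X_{t-1}\vee\Z_{t-1}=\R_{t-1}\vee\Z_{t-1}$. Hence the \emph{excess entropy} of the filter is
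\begin{equation}\label{eq:delta}
\delta:=h(r)-g(\tilde\Omega_{xx})=I(r_t;\Z_{t-1}|\R_{t-1})\ge0 .
\end{equation}
A sequence of filters is called \emph{minimizing} if $\delta\to0$. If $\tilde G_{xx}$ has a stable inverse, the linear filter $-\tilde G_{xx}^{-1}\tilde G_{xz}$ of \cite{NingRathi} has $\delta=0$.

\begin{prop}\label{prop:ME}
(a) There is always a minimizing sequence of filters, each of which has finite memory and maps bounded inputs to bounded outputs. Consequently,
\[
2\big(h(x)-\inf_f h(x-f)\big)=\F_{z\to x}.
\]
(b) There is a minimizing sequence of stable linear filters if and only if $\det\tilde G_{xx}(\zeta)\ne0$ for all $|\zeta|<1$.
\end{prop}

\begin{proof}
(a) Let $\sum_{k\ge1}F_k\zeta^k$ be the Taylor series of $-\tilde G_{xx}^{-1}\tilde G_{xz}$ at $0$. Fix a threshold $c$ and an integer $\ell$. Put $M_t=1\{|z_{t-1}|>c\}$ and $p=\Pr(M_t=1)$. Let $\tau_t$ be the least $k\in\{0,\ldots,\ell\}$ with $M_{t-k}=1$, and let $\tau_t=0$ if there is none. Define the \emph{reset filter}
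\begin{equation}\label{eq:reset}
f_t=\sum_{k=1}^{\tau_t}F_kz_{t-k}.
\end{equation}
It is time invariant, has finite memory and preserves boundedness. Since $\tau_{t-j}=\tau_t-j$ for $0\le j\le\tau_t$, multiplication of power series gives
\[
a_t:=\sum_{j=0}^{\tau_t}\tilde G_{xx,j}r_{t-j}
=\sum_{j=0}^{\tau_t}\big(\tilde G_{xx,j}x_{t-j}+\tilde G_{xz,j}z_{t-j}\big).
\]
The difference $a_t-r_t$ is determined by $\R_{t-1}$ and $M_{t-\ell:t}$. With $H_2$ denoting the binary entropy, it follows that
\begin{align*}
Nh(r)=h(r_{1:N}|\R_0)&\le H(M_{1-\ell:N})+\sum_{t=1}^Nh(r_t|\R_{t-1},M_{1-\ell:N})\\
&\le(N+\ell)H_2(p)+Ng(\var a_0).
\end{align*}
Thus $h(r)\le H_2(p)+g(\var a_0)$.

Let $c\to\infty$, so that $p\to0$. By ergodicity, $\ell=\ell(c)$ can be chosen so that $p':=\Pr(M_{-\ell}=\cdots=M_0=0)\to0$. Then $\Pr(\tau_0<j)\le jp+p'\to0$ for each $j$, and dominated convergence yields
\[
\|a_0-\tilde\epsilon_{x,0}\|_{L^2}\le\sum_{j\ge1}\|\tilde G_j\|\,\big\|u_{-j}1\{\tau_0<j\}\big\|_{L^2}\to0 .
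\]
Hence $\var a_0\to\tilde\Omega_{xx}$ and $\delta\to0$.

(b) Let $r=x-F(L)z$ with $F$ stable and $F(0)=0$. The PSD of $r$ is positive definite with summable coefficients. Its VAR filter $P$ therefore has $P(0)=I$, is invertible in the disk, and satisfies $h(r)=g(\var P(L)r)$. Moreover,
\[
P(L)r=\tilde\epsilon_x+\big[(P-\tilde G_{xx})(L)x-(PF+\tilde G_{xz})(L)z\big].
\]
The bracket involves only past values and is orthogonal to $\tilde\epsilon_x$. If $\delta\to0$, its variance tends to zero. Since the PSD of $u$ is bounded below, $P\to\tilde G_{xx}$ in the Hardy space $H^2$, and hence locally uniformly in the disk. As $\det\tilde G_{xx}(0)=1$, Hurwitz's theorem shows that $\det\tilde G_{xx}$ has no zero there.

Conversely, suppose there is no such zero. For $\rho<1$, the filter $P_\rho(\zeta)=\tilde G_{xx}(\rho\zeta)$ has a stable inverse. With $F=-P_\rho^{-1}\tilde G_{xz}$,
\[
h(r)\le g\big(\var(P_\rho(L)x+\tilde G_{xz}(L)z)\big)\to g(\tilde\Omega_{xx})\quad\text{as }\rho\uparrow1.\qedhere
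\]
\end{proof}

\subsection{Standard, separate and joint ME-based cGCM}

The three constructions of \cite{Ning} can now be carried out for every model. By Proposition \ref{prop:ME}(a), the standard measure
\[
\F^{\Std}:=2\Big(\inf_{f\text{ of }z}h(x-f)-\inf_{f\text{ of }(y;z)}h(x-f)\Big)=\ln\frac{\det\tilde\Omega_{xx}}{\det\Omega_{xx}}
\]
always equals Geweke's cGCM. The subscript $y\to x|z$ is omitted from now on.

Take any minimizing sequences, indexed by $\nu$, for $x$ given $z$, for $y$ given $z$, and for $w$ given $z$. Denote the residuals by $r^S_x$, $r^S_y$ and $r^J=(r^J_x;r^J_y)$, and the excess entropies by $\delta_x,\delta_y,\delta_w$. As in \cite{Ning}, the separate and joint measures are the GCMs between residuals,
\[
\F^{\SEnt}_\nu:=\F_{r^S_y\to r^S_x},\qquad \F^{\JEnt}_\nu:=\F_{r^J_y\to r^J_x}.
\]
Their limits will be described by two numbers that depend only on the model:
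\begin{equation}\label{eq:JS}
\cJ:=\ln\det\Omega_{y|x}+\cL\big(G_{wy}^*\Omega_{ww}^{-1}G_{wy}\big),\qquad
\cS:=\F_{\check\epsilon_y\to\tilde\epsilon_x}.
\end{equation}
The integral is finite, because the determinant in it is bounded and is at least a constant times $|\det G_{yy}|^2$.

\subsection{On the ordering and the limits of the three measures}

\begin{prop}[Main result]\label{prop:main}
(a) For every choice of minimizing sequences,
\begin{multline}\label{eq:main}
\cJ\ge\limsup_\nu\F^{\JEnt}_\nu\ge\liminf_\nu\F^{\JEnt}_\nu\ge\F^{\Std}\\
\ge\limsup_\nu\F^{\SEnt}_\nu\ge\liminf_\nu\F^{\SEnt}_\nu\ge\cS\ge0 .
\end{multline}
(b) If $G_{wy}(\zeta)$ has full column rank for $|\zeta|\le1$, then $\F^{\JEnt}_\nu\to\cJ$ for every minimizing sequence.

\noindent(c) If the matrix
\begin{equation}\label{eq:Phi}
\Phi(\zeta)=\begin{bmatrix}\tilde G_{xx}(\zeta)&0&\tilde G_{xz}(\zeta)\\0&\check G_{yy}(\zeta)&\check G_{yz}(\zeta)\end{bmatrix}
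\end{equation}
has full row rank for $|\zeta|\le1$, then $\F^{\SEnt}_\nu\to\cS$ for all minimizing sequences.
\end{prop}

\begin{proof}
For $r=r^J$, equation \eqref{eq:delta} gives
\[
h(r_{x,t}|\R_{t-1})-g(\Omega_{xx})=I(r_{x,t};\Z_{t-1}|\R_{t-1})\in[0,\delta_w].
\]
Therefore
\begin{equation}\label{eq:Jred}
0\le2\big(h(r^J_x)-g(\Omega_{xx})\big)-\F^{\JEnt}_\nu\le2\delta_w .
\end{equation}
Since $r^J_x$ is $x$ minus a causal filter of $z$, its entropy rate is at least $g(\tilde\Omega_{xx})$. Hence $\F^{\JEnt}_\nu\ge\F^{\Std}-2\delta_w$.

For $r=(r^S_x;r^S_y)$, one has $h(r_x)=g(\tilde\Omega_{xx})+\delta_x$ and
\[
h(r_{x,t}|\R_{t-1})\ge h(r_{x,t}|\U_{t-1})=g(\Omega_{xx}).
\]
Hence $\F^{\SEnt}_\nu\le\F^{\Std}+2\delta_x$. This proves the two inequalities adjacent to $\F^{\Std}$.

The other claims require a description of all nearly optimal filters, which is given in Appendix \ref{app:local}. The bound by $\cS$ and part (c) are proved in Appendix \ref{app:S}. The bound by $\cJ$ and part (b) are proved in Appendix \ref{app:J}.
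\end{proof}

\begin{remark}
The condition in (b) holds if $G_{yy}$ alone has a stable inverse. It also holds for almost every VAR model of a fixed order. Indeed, $\det G_{yy}$ almost always has simple zeros, and at each of them a loss of rank imposes a nontrivial linear condition on $G_{xy}$.

The condition in (c) holds unless $\det\tilde G_{xx}$ and $\det\check G_{yy}$ have a common zero in the closed disk, because each block row of $\Phi$ has full rank.

Under the assumption of \cite{Ning}, both conditions hold and the linear ME filters form constant minimizing sequences. Then $\cJ$ and $\cS$ are the joint and separate measures of \cite{Ning}, and \eqref{eq:main} reduces to \eqref{eq:ning}. In that case the expression for $\cS$ is \cite[Proposition 3]{Ning}.
\end{remark}

The next proposition extends the characterization of absent connections. Recall that $\det\check G_{yy}$, which equals $1$ at the origin, is \emph{outer} if $\ln|\det\check G_{yy}|$ has mean zero on the unit circle.

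\begin{prop}\label{prop:zero}
(a) The following are equivalent: $G_{xy}=0$; $\F^{\Std}=0$; $\F^{\JEnt}_\nu\to0$ along the reset filters. They imply $\F^{\SEnt}_\nu\to0$ for all minimizing sequences.

\noindent(b) If $\det\check G_{yy}$ is outer and $G_{xy}\ne0$, then $\cS>0$.

\noindent(c) Let $(y;z)$ be given with $\det\check G_{yy}(\alpha)=0$ for some $|\alpha|<1$. Then a scalar process $x$ can be adjoined so that $G_{xy}\ne0$ and yet $\F^{\SEnt}_\nu\to0$ for all minimizing sequences.
\end{prop}

\begin{proof}
(a) One has $\F^{\Std}=0$ exactly when $\tilde\epsilon_x=\epsilon_x$. Predictor coefficients are unique because the PSD is bounded below, so this is equivalent to $G_{xy}=0$.

In that case $\tilde G_{xx}=G_{xx}$, $\tilde G_{xz}=G_{xz}$, and $G_{ww}$ is block triangular. The $x$-rows of $G_{ww}^{-1}G_{wz}$ are then $\tilde G_{xx}^{-1}\tilde G_{xz}$. So the $x$-part of the reset filter for $w$ is the reset filter for $x$, and $h(r^J_x)\to g(\Omega_{xx})$. By \eqref{eq:Jred}, $\F^{\JEnt}_\nu\to0$. The remaining implications follow from \eqref{eq:main}.

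(b) The argument is that of \cite[Proposition 2]{Ning}, with Beurling's theorem replacing inversion. If $\cS=0$, then $\tilde\epsilon_{x,t}$ is orthogonal to the strict past of $\check\epsilon_y$. It is also orthogonal to that of $z$, and hence to that of $\check G_{yy}(L)y$. Multiplication by the adjugate shows that it is orthogonal to the strict past of $\det\check G_{yy}(L)\,y$. By Beurling's theorem, polynomial multiples of an outer function approximate $1$ in $H^2$. Since the PSD is bounded, $\tilde\epsilon_{x,t}$ is orthogonal to the strict past of $y$. Thus $\tilde\epsilon_x=\epsilon_x$ and $G_{xy}=0$.

(c) Necessarily $\alpha\ne0$. Choose $a$ with $\check G_{yy}(\alpha)a=0$ and $\operatorname{Re}(\alpha a)\ne0$. Let $x$ be a unit white noise, uncorrelated with $z$, such that $\E(y_{t-k}x_t)$ equals $\sigma\operatorname{Re}(\alpha^ka)$ for $k\ge1$ and vanishes for $k\le0$. For small $\sigma>0$ the joint PSD is positive definite. Here $\tilde\epsilon_x=x$ and $\tilde G_{xx}=1$, so Proposition \ref{prop:main}(c) applies. For $k\ge1$,
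\[
\E(\check\epsilon_{y,t-k}x_t)=\sigma\operatorname{Re}\big(\alpha^k\check G_{yy}(\alpha)a\big)=0,
\]
so $\cS=0$. On the other hand, $x_t$ is correlated with $y_{t-1}$, so $\F^{\Std}>0$.
\end{proof}

For a state-space model, $\det\check G_{yy}$ is rational, and it is outer exactly when it has no zero in the open disk. This condition on $(y;z)$ is therefore necessary and sufficient for the separate measure to detect every connection leaving $y$.

\section{Examples}\label{sec:examples}

\subsection{Linear filters can violate the ordering}

Let $s,\eta,\eta'$ be independent scalar Gaussian white noises of unit variance, and let $\beta(\zeta)=(\zeta-\frac12)/(1-\frac12\zeta)$. Define
\[
x=\kappa L\beta(L)^{-1}s+\eta,
\]
where $\beta^{-1}$ is the two-sided filter. Since $|\beta|=1$ on the circle, $(x;s)$ has a rational PSD with determinant $1$. Let $\omega$ be the prediction error variance of $x$ given the past of $(x;s)$. The identities $-2\beta(L)x+2\kappa Ls=-2\beta(L)\eta$ and $-2\beta(0)=1$ give $\omega\le4$.

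For a stable $F$ with $F(0)=0$, the PSD of $x-F(L)s$ is $1+|\psi|^2$, where $\psi=\kappa-\beta F/\zeta$ is analytic and $\psi(\frac12)=\kappa$. The function $\ln(1+|\psi|^2)$ is nonnegative and subharmonic, and the Poisson kernel at $\frac12$ is at most $3$. So $\cL(1+|\psi|^2)\ge\frac13\ln(1+\kappa^2)$, and
\[
\Delta:=2\big(\inf_Fh(x-F(L)s)-g(\omega)\big)\ge\tfrac13\ln(1+\kappa^2)-\ln4 .
\]
The advantage of nonlinear over linear filters is thus unbounded.

Now put $x'=x+\sigma\eta'$ with $\sigma>0$. Replacing $x$ by $x'$ in the optimal predictor gives a stable linear filter of $(x';s)$ whose residual has entropy rate $g(\omega)+O(\sigma^2)$. Suppose that every step in the constructions of \cite{Ning} is computed as an entropy infimum over stable linear filters.

First take $y=x'$ and $z=s$. Then $G_{xy}=0$, but the standard measure tends to $\Delta$ as $\sigma\to0$. It reports a false connection of arbitrary strength.

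Next take $y=s$ and $z=x'$. The past of $z$ adds nothing to the past of $x$, so the zero filter is optimal both for $x$ and for $w$ given $z$. The joint measure equals $2(h(x)-g(\omega))-\Delta$, while the standard measure tends to $2(h(x)-g(\omega))$. The first inequality of \eqref{eq:ning} is reversed by an arbitrarily large margin.

Both failures disappear when general causal filters are allowed, by Propositions \ref{prop:main} and \ref{prop:zero}.

\subsection{A first-order model with an unstable block}

Consider scalar components with $\Omega=I$ and
\[
u_t=\begin{bmatrix}0&a&0\\0&2&-2\\0&2&-2\end{bmatrix}u_{t-1}+\epsilon_t .
\]
The matrix is nilpotent, so the model is stable. The block $G_{yy}=1-2\zeta$ vanishes at $\frac12$, and a zero in the disk persists for all nearby models. Formula \eqref{eq:JS} gives
\[
\cJ=\cL\big(a^2+|1-2\zeta|^2\big)=\ln\frac{5+a^2+\sqrt{(5+a^2)^2-16}}2 .
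\]
For $a\ne0$, Proposition \ref{prop:main}(b) shows that this is the joint measure along every minimizing sequence. For $a=0$, one has $\cJ=\ln4$, whereas the reset filters give the limit $0$. Thus the rank condition in (b) cannot be omitted.

\section{Discussion}\label{sec:discussion}

The three measures respond differently to unstable blocks. The standard measure is always Geweke's cGCM. The joint measure can stay large for a very weak connection, as the last example shows when $a\to0$. The separate measure can miss a connection entirely. The zeros of the diagonal blocks should therefore be inspected before the latter two measures are interpreted.

The results have some limitations. When the rank conditions fail, \eqref{eq:main} bounds the limit points but does not determine them. The GCM between residuals is defined by \eqref{eq:TE}; for non-Gaussian residuals it is not claimed to equal a second entropy minimization. The reset filters may produce residuals of very large variance, so no frequency-domain formulation is proposed. Finally, all statements concern population quantities of Gaussian processes.

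\section{Conclusions}\label{sec:conclusions}

The ME interpretation of Granger causality and the ordering of the three conditional measures hold without stable inversion, provided that nonlinear causal filters are admitted. Both can fail if only linear filters are used. Under the stated rank conditions, the measures do not depend on the filters and can be computed from the VAR models through \eqref{eq:JS}.

\appendix

\section{The structure of nearly optimal residuals}\label{app:local}

The index $\nu$ is suppressed, and limits are taken as $\nu\to\infty$ unless stated otherwise. Two cases are treated together:
\begin{align*}
\text{joint:}&\quad r=r^J,&e&=\epsilon_w,&[D\ \ \Gamma]&=[G_{ww}\ \ G_{wz}];\\
\text{separate:}&\quad r=(r^S_x;r^S_y),&e&=(\tilde\epsilon_x;\check\epsilon_y),&[D\ \ \Gamma]&=\Phi .
\end{align*}
In both cases $r=w-f$, $e=D(L)w+\Gamma(L)z$, $D(0)=I$ and $\Gamma(0)=0$. Hence
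\begin{equation}\label{eq:v}
D(L)r=e-v,\qquad v:=D(L)f+\Gamma(L)z,
\end{equation}
and $v_t$ is $\Z_{t-1}$-measurable. Put $\mu_t=r_t-e_t$. The $\sigma$-fields of the two parts of $r$ are $\R^x_t$ and $\R^y_t$.

\begin{lemma}\label{lem:innov}
There are $\R_{t-1}$-measurable $\hat\mu_t$ with $\mu_t-\hat\mu_t\to0$ in probability. In the separate case, the two parts of $\hat\mu_t$ can be taken $\R^x_{t-1}$- and $\R^y_{t-1}$-measurable, respectively.
\end{lemma}

\begin{proof}
It suffices to treat a single ME problem, with residual $r$ and innovation covariance $\Sigma$. By \eqref{eq:delta}, $\delta$ is the mean divergence of $N(\mu_t,\Sigma)$ from the law of $r_t$ given $\R_{t-1}$. Let $\mu'$ be a conditionally independent copy of $\mu_t$ given $\R_{t-1}$, generated from $r_{<t}$ and an independent uniform variable. By Pinsker's inequality and the triangle inequality,
\[
\E\,\|N(\mu_t,\Sigma)-N(\mu',\Sigma)\|_{\rm TV}\le\sqrt{2\delta}.
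\]
Fix the uniform variable at a value for which this bound holds, and call the result $\hat\mu_t$. The TV distance is a strictly increasing function of $|\Sigma^{-1/2}(\mu_t-\hat\mu_t)|$, which proves the claim.
\end{proof}

Fix $m$. Let $\bar w,\bar z,\bar e$ be the vectors $w_{1:m},z_{1:m},e_{1:m}$ minus their conditional means given $\U_0$, and put
\begin{equation}\label{eq:xi}
\xi:=T_m(D)^{-1}\bar e=\bar w+T_m(D)^{-1}T_m(\Gamma)\bar z .
\end{equation}
Here $\det T_m(D)=1$. The pair $(\bar e,\bar z)$ is a nondegenerate Gaussian vector independent of $\U_0$. The next lemma says that, up to a shift known at time $0$, every nearly optimal residual follows the possibly unstable linear system \eqref{eq:xi}.

\begin{lemma}\label{lem:local}
There are $\U_0$-measurable $c_1,\ldots,c_m$ with $d_t:=v_t-c_t\to0$ in probability. Moreover, there is a $\U_0$-measurable vector $b$ such that the law of $(u_{\le0},\bar z,r_{1:m}-b)$ converges in TV to that of $(u_{\le0},\bar z,\xi)$. The $c_t$ and $b$ may depend on $\nu$.
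\end{lemma}

\begin{proof}
Given $(u_{\le0},\bar z)$, the vector $\bar e$ is Gaussian with a fixed nonsingular covariance. So if $d$ is a function of $(u_{\le0},\bar z)$ that tends to zero in probability, then
\begin{equation}\label{eq:shift}
\operatorname{Law}(u_{\le0},\bar z,\bar e-d)\to\operatorname{Law}(u_{\le0},\bar z,\bar e)\quad\text{in TV}.
\end{equation}
By \eqref{eq:v},
\begin{equation}\label{eq:window}
T_m(D)r_{1:m}=\bar e-v_{1:m}+(\text{a $\U_0$-measurable vector}).
\end{equation}
Also $v_t=-\mu_t-\sum_{j\ge1}D_jr_{t-j}$. Lemma \ref{lem:innov} thus provides $\R_{t-1}$-measurable $\hat v_t$ with $v_t-\hat v_t\to0$ in probability.

Take $c_1=v_1$. Suppose that $c_1,\ldots,c_{k-1}$ have been found, and put $d=(d_1;\ldots;d_{k-1};0;\ldots;0)$. By \eqref{eq:window} and the triangular form of $T_m(D)$, there are measurable functions with
\[
v_k=\phi_\nu(u_{\le0},\bar z),\qquad \hat v_k=\psi_\nu(u_{\le0},\bar e-d).
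\]
By \eqref{eq:shift}, $\phi_\nu(u_{\le0},\bar z)-\psi_\nu(u_{\le0},\bar e)\to0$ in probability. The product of the laws of $\bar z$ and $\bar e$ is absolutely continuous with respect to their joint law, and neither depends on $\nu$. The convergence therefore persists when $\bar e$ is replaced by a copy independent of $(u_{\le0},\bar z)$. Fubini's theorem then gives deterministic vectors $a_\nu$ with
\[
\E\min\{1,|\phi_\nu(u_{\le0},\bar z)-\psi_\nu(u_{\le0},a_\nu)|\}\to0 .
\]
Setting $c_k=\psi_\nu(u_{\le0},a_\nu)$ completes the induction. The second claim follows from \eqref{eq:window} and \eqref{eq:shift} with $d=d_{1:m}$.
\end{proof}

\begin{remark}
If $\det G_{ww}$ has a zero in the open disk, no filter for $w$ given $z$ has $\delta=0$, so minimizing sequences cannot be avoided. Indeed, apply Lemma \ref{lem:local} to a constant sequence. Then $v_m$ is $\U_0$-measurable for every $m$, and $v$ is constant by stationarity and the zero--one law. Projecting $D(L)f+\Gamma(L)z=v$ onto the linear span of $z$ gives $DF+\Gamma=0$ for some $F\in H^2$. Then $[D\ \ \Gamma]$ loses rank at the zero, contradicting the invertibility of $G$.
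\end{remark}

\begin{lemma}\label{lem:fatou}
Let the conditional densities of $Y_\nu$ given $\cO_\nu$ be bounded by a constant $C$. Suppose that their TV distance from the set of translates of $N(0,\Sigma)$, where $\Sigma>0$, tends to zero in probability. Then $\liminf h(Y_\nu|\cO_\nu)\ge g(\Sigma)$.
\end{lemma}

\begin{proof}
A density $p\le C$ has entropy $-\ln C+\int p\ln(C/p)$, and the integrand is nonnegative. On such densities, entropy is therefore bounded below and, by Fatou's lemma, lower semicontinuous in $L^1$. It is also translation invariant. Taking expectations proves the claim.
\end{proof}

Given $(u_{\le0},\bar z)$, the vector $r_{1:m}$ is a translate of $\bar w$. So the densities of $r_{1:m}$ and $r_{x,1:m}$ given $\U_0$ are bounded uniformly in $\nu$. Furthermore $mh(r)=h(r_{1:m}|\R_0)\ge h(r_{1:m}|\U_0)$, and likewise for $r_x$. Lemmas \ref{lem:local} and \ref{lem:fatou} give, for every $m$,
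\begin{equation}\label{eq:lower}
\liminf h(r)\ge m^{-1}g(\var\bar e),\qquad \liminf h(r_x)\ge m^{-1}g(\var\xi_x).
\end{equation}
The following standard consequence of \eqref{eq:szego} evaluates the right-hand sides.

\begin{lemma}\label{lem:toep}
If $K$ is stable and has full column rank in the closed disk, then $m^{-1}\ln\det\big(T_m(K)^TT_m(K)\big)\to\cL(K^*K)$ as $m\to\infty$. For full row rank, the same holds with $T_m(K)T_m(K)^T$ and $KK^*$.
\end{lemma}

\begin{proof}
The maximal minors of $K$ have no common zero in the closed disk. By Gelfand's theory they generate the unit ideal in the algebra of stable series. Cramer's rule then gives a stable left inverse $K'$. Since $T_m(K')T_m(K)=I$, there is a $c>0$ with $T_m(K)^TT_m(K)\ge cI$ for all $m$. The difference $T_m(K^*K)-T_m(K)^TT_m(K)$ is positive semidefinite with trace $\sum_j\min(j,m)\|K_j\|_F^2=o(m)$. The two log-determinants therefore differ by $o(m)$, and \eqref{eq:szego} applies. The second case follows by transposing and reversing the order of the blocks.
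\end{proof}

\section{The limit of the separate ME-based cGCM}\label{app:S}

In the separate case, put
\begin{align*}
I_1&=I(r_{x,0};\R^y_{-1}|\R^x_{-1}),& I_1^*&=I(e_{x,0};e_{<0}),\\
I_2&=I(r_{y,0};\R^x_0|\R^y_{-1}),& I_2^*&=I(e_{y,0};e_{<0},e_{x,0}).
\end{align*}
Then $2I_1=\F^{\SEnt}_\nu$, and $2I_1^*=\cS$ because $e_x$ is white. By Lemma \ref{lem:innov}, $\hat e_t:=r_t-\hat\mu_t\to e_t$ in probability. Let $[\cdot]$ be a quantizer with finitely many rectangular cells. Since $\hat e_{x,0}$ is $\R^x_0$-measurable,
\[
I_1\ge I([\hat e_{x,0}];\R^y_{-1}|\R^x_{-1})\ge I([\hat e_{x,0}];\hat e_{-m:-1})-I([\hat e_{x,0}];\R^x_{-1}).
\]
The variable $e_{x,0}$ is independent of $\R^x_{-1}$. So the last term is at most $H([\hat e_{x,0}]\,|\,[e_{x,0}])$, which tends to zero by Fano's inequality. Lower semicontinuity gives $\liminf I_1\ge I([e_{x,0}];e_{-m:-1})$. Refining the quantizer and letting $m\to\infty$ yields $\liminf I_1\ge I_1^*$. This is the bound by $\cS$ in \eqref{eq:main}.

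The same argument, with $x$ and $y$ exchanged and $\hat e_{x,0}$ appended to $\hat e_{-m:-1}$, yields $\liminf I_2\ge I_2^*$.

Assume now that $\Phi$ has full row rank in the closed disk. Then so does $K=\Phi G^{-1}\Omega^{1/2}$. The PSD of $e$ is $KK^*$, and $\var\bar e=T_m(K)T_m(K)^T$. By \eqref{eq:lower} and Lemma \ref{lem:toep}, $\liminf h(r)\ge h(e)$. The chain rule gives
\[
I_1+I_2=h(r_x)+h(r_y)-h(r),\qquad I_1^*+I_2^*=g(\tilde\Omega_{xx})+g(\check\Omega_{yy})-h(e).
\]
Both sequences are minimizing, so $\limsup(I_1+I_2)\le I_1^*+I_2^*$. Together with the two lower bounds, this forces $I_1\to I_1^*$ and proves Proposition \ref{prop:main}(c).

\section{The limit of the joint ME-based cGCM}\label{app:J}

In the joint case, put $K=\Omega_{ww}^{-1/2}G_{wy}$ and $q=K^*K$. The vector $\xi$ has precision matrix $T_m(G_{ww})^T(I\otimes\Omega_{ww}^{-1})T_m(G_{ww})$. Its $y$-block is
\[
Q_m=T_m(K)^TT_m(K),
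\]
which is the precision matrix of $\xi_y$ given $\xi_x$.

An upper bound on $h(r_x)$ is more delicate than \eqref{eq:lower}. A nonlinear filter can store values of $z$ and release them much later, so the entire future of $r$ has to be controlled.

\begin{lemma}\label{lem:sims}
For every $m$, $I(z_{1:m};r_{>m}|\Z_0,\R_m)\le m\delta_w$.
\end{lemma}

\begin{proof}
Let $\iota_j=I(z_{-j};r_0|\Z_{-j-1},\R_{-1})$ for $j\ge1$. The chain rule and \eqref{eq:delta} give $\sum_j\iota_j\le\delta_w$. By the chain rule and stationarity, the information in the statement equals
\[
\sum_{s=1}^m\sum_{t>m}I(z_s;r_t|\Z_{s-1},\R_{t-1})=\sum_{s=1}^m\sum_{t>m}\iota_{t-s}\le m\delta_w.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gibbs}
Fix $k$, and let $\cO$ be generated by $\U_0$ and by all coordinates of the process $r$ other than $r_{y,1:k}$. Then $\liminf h(r_{y,1:k}|\cO)\ge g(T_k(q)^{-1})$.
\end{lemma}

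\begin{proof}
For $m\ge k$, let $V_m$ be the covariance of $y_{1:k}$ given all other coordinates of $u$ up to time $m$. Then $V_m\downarrow V_\infty$ as $m\to\infty$, and $V_\infty>0$ because the PSD is bounded below. Put $\gamma_m=g(V_m)-g(V_\infty)$, so that $\gamma_m\to0$.

Given $\cO$ and the whole process $z$, the vector $r_{y,1:k}$ is Gaussian with covariance $V_\infty$. Its density given $\cO$ is therefore bounded uniformly in $\nu$. It remains to check the TV hypothesis of Lemma \ref{lem:fatou}.

Fix $m\ge k$ and take $b$ from Lemma \ref{lem:local}. Let $Y$ be the part of $r_{1:m}-b$ corresponding to $r_{y,1:k}$. Let $B$ consist of its other coordinates and $u_{\le0}$, and let $W=r_{>m}$. Then $(B,W)$ generates $\cO$, and
\begin{equation}\label{eq:two}
I(\bar z;W|Y,B)\le m\delta_w,\qquad I(Y;W|\bar z,B)\le\gamma_m .
\end{equation}
The first bound is Lemma \ref{lem:sims}. For the second, note that $(\bar z,B)$ is equivalent to the coordinates of $u$ up to time $m$ other than $y_{1:k}$. Given these, $Y$ is a translate of $y_{1:k}$ and $W$ is a function of $u_{>m}$.

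By Lemma \ref{lem:local}, the law of $(Y,B,\bar z)$ converges in TV to a Gaussian law $\Pi$. Under $\Pi$, the law of $Y$ given $B$ is $N(\lambda(B),Q_{k,m}^{-1})$, where $\lambda$ is linear and $Q_{k,m}$ is the leading block of $Q_m$ for the times $1,\ldots,k$. These blocks increase with $m$ from $Q_k>0$ to $T_k(q)$. By \eqref{eq:xi}, the covariance of $Y$ given $(B,\bar z)$ under $\Pi$ is $V_m$.

Consider the following operation on the true law of $(Y,B,\bar z,W)$. Keep $(B,W)$ fixed, redraw $\bar z$ from $\Pi(\cdot|Y,B)$, and then redraw $Y$ from $\Pi(\cdot|\bar z,B)$. By \eqref{eq:two}, Pinsker's inequality and the convergence to $\Pi$, the first redraw changes the true law by $o(1)$ in TV. The second changes it by at most $\sqrt{\gamma_m}+o(1)$. Markov kernels do not increase TV distance, so $N$ rounds change it by at most $N\sqrt{\gamma_m}+o(1)$.

In the coordinate $a=Q_{k,m}^{1/2}(Y-\lambda(B))$, one round maps $a$ to a draw from $N(\Lambda a,I-\Lambda^2)$, where
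\[
0\le\Lambda=I-Q_{k,m}^{1/2}V_mQ_{k,m}^{1/2}\le(1-c)I .
\]
Here $c>0$ is the product of the least eigenvalues of $V_\infty$ and $Q_k$, so it does not depend on $m$. After $N$ rounds the law is $N(\Lambda^Na,I-\Lambda^{2N})$, and the initial law of $a$ tends to $N(0,I)$ in TV. The mean TV distance from $N(0,I)$ after $N$ rounds is therefore at most $\varepsilon_N+o(1)$, where $\varepsilon_N$ does not depend on $m$ and tends to zero as $N\to\infty$.

Combining the two estimates gives
\[
\limsup_\nu\E\big\|\operatorname{Law}(Y|\cO)-N(\lambda(B),Q_{k,m}^{-1})\big\|_{\rm TV}\le N\sqrt{\gamma_m}+\varepsilon_N .
\]
The vectors $Y$ and $r_{y,1:k}$ differ by an $\cO$-measurable shift, and $\cO$ does not depend on $m$. Let $m\to\infty$ and then $N\to\infty$. The mean distance of $\operatorname{Law}(r_{y,1:k}|\cO)$ from the translates of $N(0,T_k(q)^{-1})$ thus tends to zero, and Lemma \ref{lem:fatou} applies.
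\end{proof}

To prove the bound by $\cJ$, split $r_{y,1:Nk}$ into $N$ blocks of length $k$. Further conditioning reduces entropy, so stationarity gives
\[
h(r_{1:Nk})-h(r_{x,1:Nk})=h(r_{y,1:Nk}|r_{x,1:Nk})\ge N\,h(r_{y,1:k}|\cO).
\]
Letting $N\to\infty$ yields $h(r_x)\le h(r)-k^{-1}h(r_{y,1:k}|\cO)$. Now $h(r)\to g(\Omega_{ww})=g(\Omega_{xx})+g(\Omega_{y|x})$. By \eqref{eq:Jred} and Lemma \ref{lem:gibbs},
\[
\limsup\F^{\JEnt}_\nu\le\ln\det\Omega_{y|x}+k^{-1}\ln\det T_k(q).
\]
By \eqref{eq:szego}, the right-hand side tends to $\cJ$ as $k\to\infty$. This completes the proof of Proposition \ref{prop:main}(a).

Finally, $g(\var\xi_x)=m\,g(\Omega_{ww})-g(Q_m^{-1})$. Equations \eqref{eq:Jred} and \eqref{eq:lower} therefore give
\[
\liminf\F^{\JEnt}_\nu\ge\ln\det\Omega_{y|x}+m^{-1}\ln\det Q_m
\]
for every $m$. If $G_{wy}$ has full column rank in the closed disk, Lemma \ref{lem:toep} shows that this lower bound also tends to $\cJ$. This proves Proposition \ref{prop:main}(b).

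\end{document}
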